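\documentclass{article}

\usepackage{amssymb}
\usepackage{amsmath}
\usepackage{amsthm}

\DeclareMathOperator{\E}{E}
\newcommand{\diff}{\mathrm d}
\newcommand{\bX}{\boldsymbol{X}}
\newcommand{\bS}{\boldsymbol{S}}
\newcommand{\bT}{\boldsymbol{T}}
\newcommand{\bH}{\boldsymbol{H}}
\newcommand{\bK}{\boldsymbol{K}}
\newcommand{\bY}{\boldsymbol{Y}}
\newcommand{\bW}{\boldsymbol{W}}
\newcommand{\bZ}{\boldsymbol{Z}}
\newcommand{\bU}{\boldsymbol{U}}
\newcommand{\hp}{\hat{\boldsymbol{p}}}
\newcommand{\tp}{\tilde{\boldsymbol{p}}}
\newcommand{\tT}{\tilde{\boldsymbol{T}}}
\newcommand{\cK}{\mathcal K}

\newtheorem*{theorem}{Theorem}
\newtheorem*{proposition}{Proposition}

\begin{document}

\title{Estimation of a Probability with Guaranteed Normalized Mean Absolute
Error and Sample Size within an Additive Constant of the Optimum}
\author{Claude}
\date{Autonomous unpublished manuscript}

\maketitle

\begin{abstract}
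A probability $p$ is to be estimated from Bernoulli trials, with a normalized
mean absolute error below a prescribed level for every $p$. Inverse binomial
sampling with $N$ successes is known to guarantee a certain level $\alpha_N$,
using $N/p$ trials on average. This letter gives a non-randomized stopping rule
that never stops later, has an unbiased estimator with the same guarantee, and
uses on average at most $(N-1)(1-p)/p+62/(p(1-p))$ trials. The rule is optimum
up to an additive constant: when the sample size is averaged over $p$ with a
fixed beta weight, no sequential procedure with the same guarantee saves more
than a number of trials that is independent of $N$.
\end{abstract}

\section{Introduction}

This letter studies how many Bernoulli trials are needed to estimate their
success probability $p$ with a prescribed relative accuracy. The question is a
basic one in Monte Carlo simulation, where the cost is proportional to the
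number of trials. Since the answer depends on $p$, the sample size has to be
chosen sequentially.

Accuracy is measured by the mean absolute error (MAE) divided by $p$. Bold
symbols stand for random variables, $N\geq2$ is an integer, $r=N-1$ and $q=1-p$.
The standard sequential method is inverse binomial sampling, which stops at the
time $\boldsymbol n$ of the $N$-th success, so that $\E[\boldsymbol n]=N/p$.
Mendo \cite{Mendo09} found the normalized MAE of the unbiased estimator
$r/(\boldsymbol n-1)$ in closed form, and proved that for all $p$ it is smaller
than
\begin{equation}
\label{eq:alpha}
\alpha_N=\frac{2r^re^{-r}}{r!}<\sqrt{\frac{2}{\pi r}} .
\end{equation}
The result was later extended to asymmetric loss functions \cite{Mendo10b}. It
was also shown that a different estimator, with the same stopping rule, can
lower the guaranteed level only by a factor that tends to $1$ as $N$ grows
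\cite{Mendo10a} \cite{Mendo10b}. A substantial improvement therefore requires
another stopping rule, and finding one is among the extensions proposed in
\cite{Mendo09}. The natural target is $rq/p$ trials, which is asymptotically the
fixed sample size that gives normalized MAE $\alpha_N$ at a given $p$.

Related results exist for other criteria. Rules that stop when an estimate of
the relative variance becomes small are classical, but their accuracy is
established only in the limit \cite{Nadas69}; see \cite{Cabilio77} for Bernoulli
trials with a cost per observation. For the probability of exceeding a given
relative error, Huber \cite{Huber17} obtained an exact guarantee at the cost of
inverse binomial sampling. He then gave a two-stage method that recovers the
factor $q$ asymptotically \cite{Huber22}. The size of its preliminary stage
grows without bound as the accuracy is tightened.

Here the guarantee $\alpha_N$ is obtained, for every $N$ and $p$, with an
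average sample size that exceeds $rq/p$ by at most a quantity independent of
$N$. The estimator remains unbiased, and the rule never takes more trials than
inverse binomial sampling. A lower bound of the same form is proved for
arbitrary procedures. The main tool is an exact expression for the MAE under any
nondecreasing stopping boundary, which contains that of \cite{Mendo09} as a
particular case.

\section{Result}

Let $\bX_1,\bX_2,\ldots$ be the trials and $\bS_n=\bX_1+\cdots+\bX_n$. A
\emph{boundary} is a nondecreasing function
$c:\{1,2,\ldots\}\to\{1,\ldots,r\}$. It defines the stopping time
\[
\bT=\min\{n:\bS_n>c(n)\}.
\]
Clearly $\bT\leq\boldsymbol n$ and $\bS_{\bT}=c(\bT)+1$. For $i=0,1$, let
$A_i(t)$ be the number of binary sequences of length $t$ that begin with $i$ and
for which the rule stops exactly at $t$. The estimator is that of Girshick,
Mosteller and Savage \cite{GMS46},
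\begin{equation}
\label{eq:est}
\hp=\frac{A_1(\bT)}{A_0(\bT)+A_1(\bT)} .
\end{equation}
All sequences that stop at a given time are equally likely. Thus
$\hp=\E[\bX_1\mid\bT]$, and $\hp$ is unbiased. The proposed boundary is
\begin{equation}
\label{eq:c}
c(n)=\min\{r,\ a+\lceil G(n)\rceil\},\qquad G(t)=\frac{rt}{r+t},\qquad a=60 .
\end{equation}
Equivalently, sampling stops as soon as $\bS_n\geq\min\{N,\ 61+rn/(r+n)\}$.

\begin{theorem}
(i) For all $N\geq2$ and $p\in(0,1)$, the boundary \eqref{eq:c} and the unbiased
estimator \eqref{eq:est} satisfy $\bT\leq\boldsymbol n$ and
\begin{align}
\label{eq:mae}
\frac{\E|\hp-p|}{p}&<\alpha_N,\\
\label{eq:size}
\E[\bT]&\leq\frac{rq}{p}
+\frac1p\min\left\{\frac{62}{q},\ 62+\sqrt{62r}\right\}.
\end{align}

(ii) Consider any almost surely finite stopping time $\tT$ and any estimator
$\tp$ based on the first $\tT$ trials. Both may be randomized, and $\tp$ may be
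biased. Assume that $\E|\tp-p|/p\leq\varepsilon$ for all $p\in(0,1)$. Let
$\beta\geq5$ and $\gamma\geq2$ be integers, and let $\omega(p)$ be the
probability density on $(0,1)$ proportional to $p^{\beta-1}q^{\gamma-1}$. Then
\begin{equation}
\label{eq:lower}
\int_0^1\omega(p)\left(\E[\tT]-\frac{2}{\pi\varepsilon^2}\,\frac qp
+\frac1{pq}\right)\diff p\geq-(\beta+\gamma-2).
\end{equation}
If $\varepsilon<1/4$, then also
\begin{equation}
\label{eq:lower1}
\liminf_{p\to1}\E[\tT]\geq\frac1{8\varepsilon}.
\end{equation}
\end{theorem}

For $\varepsilon=\alpha_N$, \eqref{eq:alpha} gives $2/(\pi\varepsilon^2)>r$. The
$\omega$-average of $\E[\bT]$ therefore exceeds the least possible value by at
most a constant that depends only on $\omega$. By \eqref{eq:lower1}, the order
$\sqrt r$ in \eqref{eq:size} cannot be reduced for $p$ near $1$.

The proof of \eqref{eq:mae} uses an auxiliary experiment that does not involve
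$p$. Given a boundary $c$, let $t_0=\min\{n:n>c(n)\}$, which is the least
possible value of $\bT$, and fix $m\geq t_0$. For a binary vector
$x=(x_2,\ldots,x_m)$ define
\[
M(x)=\max_{1\leq n\leq m}\bigl(x_2+\cdots+x_n-c(n)\bigr).
\]
Start from the zero vector, where $M<0$, and change its entries to $1$ one at a
time, in uniformly random order, until $M=0$. This does happen, because each
change raises $M$ by at most $1$ and the all-ones vector has $M\geq0$. Let $\bH$
be the number of changes made. The \emph{first contact} of a vector with $M=0$
is the least $n$ such that $x_2+\cdots+x_n=c(n)$. Let $\bK$ be the value of $c$
at the first contact of the final vector. Then
$1\leq\bK\leq\bH\leq\min\{c(m),m-1\}$. Define
\begin{equation}
\label{eq:V}
V_m=\E\left[\frac{r\bH(m-\bH)}{m\bK^2}\right].
\end{equation}

\begin{proposition}
For any boundary and any $p\in(0,1)$, there is a largest possible value $m$ of
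$\bT$ for which $\hp>p$. With this $m$,
\begin{equation}
\label{eq:exact}
\frac{\E|\hp-p|}{p}
=2\E\left[\frac{\bH}{\bK}\binom{m-1}{\bH}p^{\bH}q^{m-\bH}\right]
<\alpha_N\sqrt{V_m}.
\end{equation}
\end{proposition}

The proofs make use of the following known facts.
\begin{enumerate}
\item[(a)] $n!=\sqrt{2\pi n}\,(n/e)^ne^{\theta_n}$ with
$1/(12n+1)<\theta_n<1/(12n)$ \cite{Robbins55}. Hence $\theta_n$ is decreasing,
$\alpha_N=\sqrt{2/(\pi r)}\,e^{-\theta_r}$, and for $0<h<n$
\begin{equation}
\label{eq:stirling}
\binom nh\left(\frac hn\right)^h\left(1-\frac hn\right)^{n-h}
=\sqrt{\frac{n}{2\pi h(n-h)}}\;e^{\theta_n-\theta_h-\theta_{n-h}}.
\end{equation}

\item[(b)] Let $\bY$ be the number of marked items in $h$ draws without
replacement from $n$ items, a fraction $\eta$ of which are marked. Its mean is
$\mu=h\eta$ and its variance is $\sigma^2=h\eta(1-\eta)(n-h)/(n-1)$. It is
distributed as a sum of independent Bernoulli variables \cite{VM82} (see also
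\cite{GW17}), so Bennett's bound \cite{Bennett62} gives
\begin{equation}
\label{eq:bennett}
\E[2^{\bY-\mu}]\leq e^{(1-\ln2)\sigma^2}.
\end{equation}
In addition, for $\mu<k<h$ \cite[Theorems 1 and 4]{Hoeffding63},
\begin{equation}
\label{eq:hoeffding}
\Pr[\bY\geq k]\leq\left(\frac{h\eta}{k}\right)^k
\left(\frac{h(1-\eta)}{h-k}\right)^{h-k}.
\end{equation}

\item[(c)] If the mean of a binomial distribution is an integer, it is also a
median \cite{KB80}.
\end{enumerate}

\begin{proof}[Proof of the Proposition]
It is first shown that $\hp$ is a nonincreasing function of $\bT$, by the
path-switching argument of \cite{KM59}. Let $t<t'$. Take a sequence that begins
with $1$ and stops at $t'$, and another that begins with $0$ and stops at $t$.
The partial sum of the first is larger than that of the second at time $1$, and
smaller at time $t$. The two sums therefore coincide at some intermediate time.
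Exchanging the sequences up to the first such time yields one that begins with
$1$ and stops at $t$, and one that begins with $0$ and stops at $t'$. This map is
injective, so $A_1(t')A_0(t)\leq A_1(t)A_0(t')$, as required.

Now $\hp=1$ when $\bT=t_0$, and $\hp$ cannot always exceed its mean $p$.
Consequently $m$ exists and $\{\hp>p\}=\{\bT\leq m\}$. By unbiasedness,
\begin{align*}
\E|\hp-p|&=2\E\bigl[(\bX_1-p)1_{\{\bT\leq m\}}\bigr]\\
&=2pq\bigl(\Pr[\bT\leq m\mid\bX_1=1]-\Pr[\bT\leq m\mid\bX_1=0]\bigr).
\end{align*}
The event $\bT\leq m$ means $M(\bX_2,\ldots,\bX_m)\geq0$ if $\bX_1=1$, and
$M(\bX_2,\ldots,\bX_m)\geq1$ if $\bX_1=0$. Thus
\begin{equation}
\label{eq:pivot}
\frac{\E|\hp-p|}{p}=2q\Pr[M(\bX_2,\ldots,\bX_m)=0].
\end{equation}

The next step counts pivotal entries, as in Russo's formula \cite{Russo81}.
Consider a vector $x$ with $M(x)=0$, with $h$ ones, and with first contact $n$;
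let $k=c(n)$. Changing one of its ones to zero makes $M$ negative if and only if
the position of that one is at most $n$, and there are $k$ such positions. The
auxiliary experiment therefore ends at $x$ with probability
$(k/h)\binom{m-1}{h}^{-1}$. Under the Bernoulli trials, $x$ has probability
$p^hq^{m-1-h}$. Summing over $x$ in \eqref{eq:pivot} gives the equality in
\eqref{eq:exact}.

Finally, $p^hq^{m-h}$ is largest at $p=h/m$. For $1\leq h\leq\min\{r,m-1\}$,
\eqref{eq:stirling} together with $\theta_m<\theta_{m-h}$ and
$\theta_h\geq\theta_r$ yields
\[
2\binom{m-1}{h}p^hq^{m-h}<\sqrt{\frac{2(m-h)}{\pi hm}}\,e^{-\theta_r}
=\alpha_N\sqrt{\frac{r(m-h)}{hm}} .
\]
The inequality in \eqref{eq:exact} follows from the concavity of the square
root.
\end{proof}

\begin{proof}[Proof of the Theorem]
\emph{Step 1: sample size.}
Since $\E[\bT]\leq N/p$, Wald's identity applies, and the concavity of $G$ gives
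\[
p\E[\bT]=\E[c(\bT)+1]\leq62+G(\E[\bT]).
\]
In terms of $y=p\E[\bT]-rq$, this reads $y\leq62+pry/(r+y)$. If $y>0$, it
implies both $y\leq62+py$ and $y^2\leq62(r+y)$. Hence $y\leq62/q$ and
$y\leq62+\sqrt{62r}$, which is \eqref{eq:size}.

\medskip
\emph{Step 2: preparation for \eqref{eq:mae}.}
By the Proposition, it suffices to prove that $V_m\leq1$ for all $m\geq t_0$. Fix
such an $m$. As $0<G'\leq1$, the function $c$ increases by at most $1$ at each
step, so $c(m)\leq m-1$. Let
\[
u=\frac{r}{r+m},\qquad v=1-u,\qquad\text{so that}\quad G(m)=mu=rv .
\]
For $0<k\leq h$,
\[
v\left(\frac{rh(m-h)}{mk^2}-1\right)=\frac{v(h^2-k^2)+h(G(m)-h)}{k^2},
\]
and $h^2-k^2\leq2h(h-k)$. Therefore
\begin{equation}
\label{eq:red}
v(V_m-1)\leq\E\left[\frac{\bH}{\bK^2}\bigl(2v(\bH-\bK)+G(m)-\bH\bigr)\right],
\end{equation}
where the first factor satisfies
\begin{equation}
\label{eq:weight}
\frac1{c(m)}\leq\frac{\bH}{\bK^2}\leq\frac{c(m)}{\bK^2}.
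\end{equation}

Let $\cK$ be the set of values smaller than $c(m)$ that $\bK$ takes with positive
probability. Its elements lie strictly between $a$ and $r$. For integers
$a\leq k<r$, let $t_k\geq0$ be the real number with $G(t_k)=k-a$. Then
$c(n)\leq k$ if and only if $n\leq t_k$. Three properties of $\cK$ will be needed.

First, for $k\in\cK$,
\begin{equation}
\label{eq:rows}
k<t_k<m,\qquad k^2\geq ar,\qquad k\geq2a .
\end{equation}
Indeed, a first contact $n$ with $c(n)=k$ satisfies $k<n\leq t_k$, and $c(m)>k$.
Hence $k-a\geq G(k)$, that is, $k^2\geq a(r+k)$, which gives the last two
inequalities.

Second, the integers $\lfloor t_k-k\rfloor$, $k\in\cK$, are distinct. Since
$G'\leq1$, the sequence $\lfloor t_k\rfloor-k$, $a\leq k<r$, is nondecreasing. At
a first contact $n$ with $c(n)=k$ it holds that
$k-1\leq x_2+\cdots+x_{n-1}<c(n-1)$, so $c(n-1)=c(n)=k$. Thus
$\lfloor t_k\rfloor-\lfloor t_{k-1}\rfloor\geq2$, and the sequence increases
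strictly from $k-1$ to $k$ whenever $k\in\cK$.

Third, for $k\in\cK$ and $k\leq h\leq c(m)$,
\begin{equation}
\label{eq:hyper}
\Pr[\bK=k,\ \bH\leq h]\leq\Pr[\bY\geq k],
\end{equation}
where $\bY$ counts how many of the first $h$ positions in the random order are at
most $t_k$. This variable is as in (b), with $n=m-1$ and
$\eta=(\lfloor t_k\rfloor-1)/(m-1)\leq t_k/m$.

\medskip
\emph{Step 3: the case $G(m)+a\leq r$.}
Here $c(m)=a+\lceil G(m)\rceil$. Let $\rho(h)=G(m)+a-h$, which exceeds $-1$ for
$h\leq c(m)$, and let $\bW=2v(\bH-\bK)+\rho(\bH)$. The last factor in
\eqref{eq:red} is $\bW-a$. Writing $a=47.8+12.2$ and using \eqref{eq:weight},
\begin{equation}
\label{eq:red1}
c(m)\,v\,(V_m-1)\leq\E\left[\frac{c(m)^2}{\bK^2}(\bW-47.8)^+\right]-12.2 .
\end{equation}
The expectation will be bounded in terms of a single variable $\bZ$ with an
exponential tail.

For $k\in\cK$ write $t=t_k$ and $\tau=t/m$, and define
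\begin{gather*}
J_k=G(m)-G(t)=\frac{r^2(m-t)}{(r+t)(r+m)},\\
d_k=\frac{tJ_k}{r}=G(t)-\tau G(m),\qquad w_k=1+\frac{d_k}{a}.
\end{gather*}
By \eqref{eq:rows}, $t^2/(r+t)=t-G(t)=t-k+a\geq a$. Hence
$J_k/G(t)=d_k(r+t)/t^2\leq d_k/a$, and so
\begin{equation}
\label{eq:geom}
G(m)\leq w_kG(t),\qquad u=\frac{G(m)}m\leq w_k\tau,\qquad
vJ_k=\frac{ud_k}{\tau}\leq w_kd_k .
\end{equation}
Put $z_k(h)=d_k+\tau\rho(h)^+$. Let $\bZ=z_{\bK}(\bH)$ if $\bK\in\cK$, and $\bZ=0$
otherwise.

If $\bK=c(m)$, then $\bH=c(m)$ and $\bW\leq0$. If $\bK=k\in\cK$, then
$\bH-\bK=J_k-\rho(\bH)$, and \eqref{eq:geom} gives
\begin{align*}
\bW=2vJ_k+(u-v)\rho(\bH)&\leq2w_kd_k+w_k\tau\rho(\bH)^++1\\
&\leq2\bZ(1+\bZ/a)+1 .
\end{align*}
In particular $\bW>47.8$ implies $\bZ>18$, and in that case
\[
\frac{c(m)}{\bK}\leq\frac{w_kG(t)+a+1}{G(t)+a}\leq1+\frac{\bZ}{a}.
\]
The expectation in \eqref{eq:red1} is thus at most $\E[\Psi(\bZ)]$, where
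\[
\Psi(s)=(1+s/a)^2\bigl(2s(1+s/a)-46.8\bigr)^+
\]
is nondecreasing on $[0,\infty)$ and vanishes on $[0,18]$.

To bound the tail of $\bZ$, consider $\bY$ in \eqref{eq:hyper}. Its mean
satisfies
\begin{equation}
\label{eq:gap}
k-\mu\geq k-\tau h=d_k+(1-\tau)a+\tau\rho(h)\geq z_k(h)-1 .
\end{equation}
Since $(m-1-h)/(m-2)\leq1-(h-1)/m$, its variance is at most
$h\eta(1-\eta)(1-h/m)+1/4$. The expression $\eta+\eta(1-\eta)(1-h/m)$ is
increasing in $\eta\in[0,1]$, so
\[
\mu+\sigma^2\leq\psi(h)+\tfrac14,\qquad
\psi(x)=\tau x+\tau(1-\tau)\,x\,(1-x/m).
\]
On $[0,m]$ the derivative of $\psi$ lies in $[\tau^2,\tau(2-\tau)]\subset[0,1]$.
Moreover,
\[
d_k=\frac{\tau(1-\tau)m^2r}{(r+t)(r+m)}\geq\tau(1-\tau)G(m)v,
\]
which shows that $\psi(G(m))\leq\tau G(m)+d_k=k-a$. As $h<G(m)+a+1$, it follows
that $\mu+\sigma^2\leq k+5/4$. Let $\lambda=2\ln2-1=0.3862\ldots$ Markov's
inequality, \eqref{eq:bennett} and \eqref{eq:gap} now give
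\begin{align*}
\Pr[\bY\geq k]&\leq\exp\bigl(-\lambda(k-\mu)+(1-\ln2)(\mu+\sigma^2-k)\bigr)\\
&\leq e^{\lambda+5(1-\ln2)/4}\,e^{-\lambda z_k(h)}\leq2.2\,e^{-\lambda z_k(h)}.
\end{align*}
Apply this in \eqref{eq:hyper}, taking as $h$ the largest value of $\bH$ on the
event $\{\bK=k,\bZ\geq x\}$ when this event is not empty. The outcome is, for
$x>0$,
\[
\Pr[\bK=k,\ \bZ\geq x]\leq2.2\,e^{-\lambda\max\{x,d_k\}} .
\]
If $L(s)$ denotes the number of $k\in\cK$ with $d_k\leq s$, summing over $k$
yields
\begin{equation}
\label{eq:tail}
\Pr[\bZ\geq x]\leq2.2\int_x^\infty\lambda e^{-\lambda s}L(s)\,\diff s .
\end{equation}

The number $L(s)$ is bounded in two ways. Let $y=s(1+s/a)$. By \eqref{eq:geom},
$d_k\leq s$ implies $0<J_k\leq y/v$. Since $J_k=G(m)+a-k$, this gives
$L(s)\leq y/v+1$. On the other hand, $u^2\leq G'\leq1$ on $[0,m]$, so for the same
values of $k$
\[
0\leq\bigl(m-G(m)\bigr)-(t_k-k+a)=m-t_k-J_k\leq J_k(u^{-2}-1)
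\leq\frac{y(1+u)}{u^2}.
\]
The numbers $t_k-k$ have distinct integer parts, and thus
$L(s)\leq y(1+u)/u^2+2$. The smaller of $1/(1-u)$ and $(1+u)/u^2$ is largest at
$u=1/\sqrt2$, where it equals $2+\sqrt2$. Therefore
\[
L(s)\leq2+3.42\,s(1+s/a).
\]

For $s=18+x$ with $x\geq0$, it follows that
\begin{align*}
\Psi(s)&=1.69\,(1+x/78)^2\cdot3.2\,x\,(1+x/96)\leq5.41\,x\,e^{x/39+x/96},\\
L(s)&\leq83+5.5x+0.06x^2\leq83\,e^{x/15}.
\end{align*}
Also $e^{-18\lambda}<10^{-3}$ and $\lambda-1/39-1/96-1/15>0.28$. Integrating
\eqref{eq:tail} against $\Psi'$,
\[
\E[\Psi(\bZ)]\leq2.2\lambda\int_{18}^\infty\Psi(s)L(s)e^{-\lambda s}\,\diff s
\leq\frac{2.2\cdot0.39\cdot5.41\cdot83\cdot10^{-3}}{0.28^2}<5 .
\]
By \eqref{eq:red1}, $V_m<1$.

\medskip
\emph{Step 4: the case $G(m)+a>r$.}
Here $c(m)=r$. Since $G(m)=r-ru$, the last factor in \eqref{eq:red} is at most
$2(r-\bK)-ru$. In view of \eqref{eq:weight}, it suffices to prove that
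\begin{equation}
\label{eq:red2}
\sum_{k\in\cK}2(r-k)\frac{r^2}{k^2}\Pr[\bK=k]\leq ru .
\end{equation}
It may be assumed that $\cK$ is not empty, so that $r>a$. The number
$m_*=r(r-a)/a$ satisfies $G(m_*)=r-a$. Thus $\nu=m_*/m$ is less than $1$, and
\[
ru=\frac{r^2}{r+m}\geq\frac{\nu r^2}{r+m_*}=\nu a .
\]

Let $k\in\cK$ and $j=r-k$. Then $t_k=r(k-a)/(a+j)$, and
\[
\eta\leq\frac{t_k}{m}=\nu\,\frac{a}{a+j}\,\frac{k-a}{r-a}\leq\nu\eta_*,
\qquad\text{where}\quad\eta_*=\frac{a}{a+j}\,\frac kr .
\]
From $kj\geq a+j$ it follows that $\eta_*\leq(k-1)/r$, so $x^{k-1}(1-x)^j$ is
increasing on $[0,\eta_*]$. Hence
$\eta^k(1-\eta)^j\leq\nu\eta_*^k(1-\eta_*)^j$. Using \eqref{eq:hyper} and
\eqref{eq:hoeffding} with $h=r$, and setting $x=j/(a+j)$ and $y=k/(a+j)$,
\begin{align*}
\Pr[\bK=k]&\leq\nu(1-x)^k(1+y)^j\\
&=\nu\exp\bigl(k[\ln(1-x)+x]+j[\ln(1+y)-y]\bigr).
\end{align*}
Both expressions in square brackets are negative, and they decrease with $x$ and
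$y$ respectively.

If $y\geq1$, then $\Pr[\bK=k]\leq\nu e^{-0.3j}$. Since
$r/k=1+j/k\leq e^{j/60}$, these values of $k$ contribute to the sum in
\eqref{eq:red2} at most
\[
\nu\sum_{j\geq1}2je^{-j/4}\leq32\nu .
\]
If $y<1$, then \eqref{eq:rows} gives $j>k-a\geq a$. Thus $x>1/2$ and
$\Pr[\bK=k]\leq\nu e^{-0.19k}$. By \eqref{eq:rows} again, $k\geq120$ and
$jr^2/k^2\leq r^3/k^2\leq k^4/a^3$. The contribution of these values is at most
\[
\nu\sum_{k\geq120}\frac{2k^4e^{-0.19k}}{60^3}<\nu,
\]
because the first term of the series is below $10^{-6}$ and the ratio of
consecutive terms is below $0.9$. The total is less than $33\nu<\nu a$. This
proves \eqref{eq:red2} and completes part (i).

\medskip
\emph{Step 5: proof of \eqref{eq:lower}.}
The usual Bayesian method for lower bounds is applied. Give $p$ a prior density
proportional to $p^{\beta-2}q^{\gamma}$. Suppose that the procedure stops with
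$s$ successes and $f$ failures, and let, in this step,
\[
h=s+\beta-2\geq3,\qquad\ell=f+\gamma+1\geq3,\qquad m=h+\ell .
\]
Whatever the stopping rule, the posterior density is
$m!\,p^hq^{\ell-1}/(h!\,(\ell-1)!)$. The posterior mean of $|x-p|/p$ is therefore
smallest when $x$ is the median $\xi$ of the beta distribution with parameters
$h,\ell$. Since $\xi$ is that median and
$(p^hq^\ell)'=p^{h-1}q^{\ell-1}(h-mp)$,
\begin{align*}
\int_0^1|\xi-p|\,p^{h-1}q^{\ell-1}\diff p
&=\int_0^1\operatorname{sgn}(p-\xi)\left(p-\frac hm\right)p^{h-1}q^{\ell-1}\diff p\\
&=\frac{2\xi^h(1-\xi)^\ell}{m}.
\end{align*}
The least posterior risk is thus $R(\xi)$, where
$R(x)=2\binom{m-1}{h}x^h(1-x)^\ell$.

The distribution function of that beta law at $x$ is the probability of at least
$h$ successes in $m-1$ trials with success probability $x$. By (c), $\xi$ lies
between $(h-1)/(m-1)$ and $h/(m-1)$. As $R$ is log-concave, $R(\xi)$ is at least
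the smaller of the values of $R$ at these two points. From \eqref{eq:stirling}
and $e^{-2\theta_n}\geq1-1/(6n)$,
\begin{align*}
\frac\pi2R\left(\frac{h-1}{m-1}\right)^2&\geq\frac{(h-7/6)(\ell-1/6)}{h^2(m-1)},\\
\frac\pi2R\left(\frac{h}{m-1}\right)^2&\geq\frac{(h-1/6)(\ell-7/6)}{h^2(m-1)}.
\end{align*}
Since $(h-7/6)(h+2)\geq h^2$ for $h\geq3$, it follows that
$R(\xi)\geq\sqrt{2/(\pi U)}$, with
\[
U=\frac{(m-1)(h+2)}{\ell-2}
=(m-1)\,\frac{h+1}{\ell-1}+\frac{m(m-1)}{(\ell-1)(\ell-2)} .
\]
The last two fractions are the posterior means of $p/q$ and $1/q^2$, and
$m-1=s+f+\beta+\gamma-2$. Thus, regarded as a random variable, $\bU$ is the
posterior mean of $(\tT+\beta+\gamma-2)p/q+1/q^2$.

Let $\E^*$ denote expectation over both the prior and the observations. By
Jensen's inequality,
\[
\varepsilon\geq\E^*\sqrt{2/(\pi\bU)}\geq\sqrt{2/(\pi\E^*[\bU])}.
\]
Consequently
\[
\E^*\left[\frac pq\left(\tT+\beta+\gamma-2+\frac1{pq}\right)\right]
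=\E^*[\bU]\geq\frac{2}{\pi\varepsilon^2}.
\]
The prior density multiplied by $p/q$ is proportional to $\omega$, and
\eqref{eq:lower} follows.

\medskip
\emph{Step 6: proof of \eqref{eq:lower1}.}
Let $\tT_1$ and $\tp_1$ be the sample size and the estimate obtained when all
trials are successes. Then $\E[\tT]\geq\sum_{n\geq0}p^n\Pr[\tT_1>n]$, which tends
to $\E[\tT_1]$ as $p\to1$. It may be assumed that $\E[\tT_1]$ is finite. The
guarantee implies $\E[p^{\tT_1}|\tp_1-p|]\leq\varepsilon$ for all $p$, and hence
$\E|\tp_1-1|\leq\varepsilon$ by Fatou's lemma. For $p=1-4\varepsilon$ the
triangle inequality gives $4\varepsilon\E[p^{\tT_1}]\leq2\varepsilon$. As
$p^{\tT_1}\geq1-4\varepsilon\tT_1$, it is concluded that
$\E[\tT_1]\geq1/(8\varepsilon)$.
\end{proof}

\section{Discussion}

The parameter $N$ is selected exactly as in \cite{Mendo09}. For example, a
normalized MAE below $1\%$ is obtained with $N=6368$. Table \ref{tab:size}
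compares the resulting average sample sizes. At $p=0.5$ the new rule nearly
halves the number of trials. It needs at most $248$ trials more than the
benchmark $rq/p$, and by \eqref{eq:size} this figure does not grow when the
accuracy is tightened. The estimator is easy to compute, since the numbers
$A_i(t)$ are obtained from Pascal's recursion restricted to the points $(n,s)$
with $s\leq c(n)$.

\begin{table}[ht]
\centering
\begin{tabular}{lrrrr}
\hline
$p$ & $0.1$ & $0.5$ & $0.9$ & $0.99$\\
\hline
Inverse binomial sampling, $N/p$ & $63680$ & $12736$ & $7076$ & $6432$\\
Proposed rule, upper bound \eqref{eq:size} & $57992$ & $6615$ & $1397$ & $762$\\
Benchmark, $rq/p$ & $57303$ & $6367$ & $707$ & $64$\\
\hline
\end{tabular}
\caption{\label{tab:size}Average number of trials for $N=6368$}
\end{table}

To illustrate part (ii), take $\beta=\gamma=5$. The $\omega$-averages of $q/p$,
$1/p$ and $1/(pq)$ are $5/4$, $9/4$ and $9/2$. Every procedure that guarantees
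$\alpha_N$ then has an averaged sample size of at least $5r/4-12.5$. The proposed
rule has at most $5r/4+279$, whereas inverse binomial sampling has $9N/4$. Other
choices of $\beta$ and $\gamma$ concentrate the weight near any desired value of
$p$. Note that \eqref{eq:lower} is a statement about such averages, and not about
a single value of $p$.

For the constant boundary $c=r$ one has $\bH=\bK=r$ and $m=\lceil r/p\rceil$. The
equality in \eqref{eq:exact} then reduces to the closed form of \cite{Mendo09},
and $V_m=1-r/m$ recovers the bound given there. The new estimator, being
unbiased, has equal mean overestimation and mean underestimation. The guarantee
for linear-linear loss in \cite[Theorem 1]{Mendo10b} therefore holds for it as
well, with the sample size \eqref{eq:size}.

The value $a=60$ was chosen to keep the proof simple and has not been optimized.
With it, the rule coincides with inverse binomial sampling for $N\leq122$. For
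$N\geq123$ it holds that $c(r)<r$, so a run of successes stops before trial $N$
and $\E[\bT]<N/p$ for every $p$. The Proposition shows that any other boundary
with $V_m\leq1$ for all $m\geq t_0$ has the same guarantee. It remains open to
determine the least admissible $a$ and the exact additive term in the optimum
sample size.

\section{Conclusion}

The normalized MAE guaranteed by inverse binomial sampling can be achieved with
an average of at most $(N-1)(1-p)/p+62/(p(1-p))$ trials instead of $N/p$. The
estimator is unbiased, no randomization is used, and the rule never stops later
than inverse binomial sampling. On average over $p$, in the sense of
\eqref{eq:lower}, no sequential procedure with the same guarantee improves on it
by more than a bounded number of trials.

\end{document}
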